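# Exact Unlearning via Partial Data Removal: A Capacity Theorem for Nonlinear Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional unlearning asks how little of an unwanted domain must be deleted to remove its influence. Existing guarantees concern simple parametric estimators or the edited data distribution. We answer the question for the trained model itself, for smooth and stable training algorithms, including stochastic gradient descent on nonconvex losses. Suppose that at most a fraction $\beta$ of $n$ forget examples may be deleted, and that the learner releases $d$ real numbers. Under a non-degeneracy condition, we prove that the best deletion set reproduces the fully retrained model to

$$\frac{n\,(\mathrm{Cap}(\beta)+o(1))}{d\log 2}\quad\text{bits per coordinate},$$

and no more. Here $\mathrm{Cap}(\beta)$ is the largest entropy of a randomized keep-or-delete rule that reproduces the retrained model at the population level. The theorem allows non-Gaussian data, places no direct limit on the number of internal parameters, and holds for $d$ up to $n/\mathrm{polylog}\,n$ in well-conditioned problems. It gives sharp thresholds for bit-for-bit unlearning and for certified unlearning of an entire domain by deleting only part of it.

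## 1 Introduction

Requests to unlearn increasingly concern whole domains, such as a topic or a body of harmful text. Deleting every example is costly, and deleting a random portion leaves much of the domain's influence in place. Allouah, Guerraoui and Koyejo (2026) proposed choosing the portion carefully, and asked how small it can be. For the mean of a univariate Gaussian in a low-divergence regime, their simplified bound reaches preservation error $\varepsilon$ after about $n(1-\varepsilon^{1/4})$ deletions. They left open what happens for other distributions, and how this guarantee on data relates to certified unlearning of a model.

Their bound tends to $n$ as $\varepsilon\to0$. This suggests that partial removal is inherently approximate, and that obtaining the retrained model itself requires full removal. We therefore ask: *how many forget examples must be deleted so that ordinary training on the remainder returns the retrained model, to a prescribed number of bits?*

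The answer is given by an entropy. A rule that keeps each example $z$ with probability $\pi(z)$ describes about $e^{nH(\pi)}$ subsets, all of which give nearly the same model. If that model is the retrained one, the freedom to choose among the subsets can be spent on precision. We prove that essentially all of it can be spent, even though training is a nonlinear function of the subset, and that no other selection does better.

**Contributions.**

- *Capacity theorem:* We determine the smallest error achievable with a given deletion budget, both at constant scale and at exponential scale (Theorem 1). The converse covers every selection procedure.
- *Nonlinear learners:* Only the released output has to match. The training trajectory may differ from the retrained one, so the problem does not reduce to balancing a fixed list of gradients. We give a method for solving such nonlinear equations over subsets of a random sample (Theorem 2).
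- *Exact and certified unlearning:* We obtain the sharp threshold for bit-for-bit agreement with retraining, and the exponent of the least output noise that certifies removal of the whole domain (Corollary 3).
- *Case studies:* We compute the capacity for convex learners and verify the hypotheses for a class of neural networks (Section 4).

These results are information-theoretic. We do not give an efficient algorithm that attains the optimal precision.

### 1.1 Related Work

**Distributional unlearning.** Pandey and Kulkarni (2026) recast the framework through hypothesis testing. They analyze random and distance-based removal for multivariate Gaussians and other parametric families. Mohanty et al. (2026) drop parametric assumptions and study density-ratio thresholding, with guarantees on the divergences of the edited mixture. Neither work characterizes the distance to retraining for a general learner. That distance underlies exact unlearning (Bourtoule et al., 2021) and certified removal (Guo et al., 2020).

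**Random subset sums.** Exponential precision is classical for *sums* of random numbers (Karmarkar et al., 1986; Lueker, 1998) and of random vectors (Costello, 2009). Turner et al. (2020) determine the discrepancy of $n$ Gaussian vectors in dimension $o(n)$. Maximum entropy is an established way to count solutions of linear constraints (Barvinok and Hartigan, 2010). Ma et al. (2018) and Barak-Pelleg and Berend (2026) study how a teacher can improve an estimator by selecting a subsample. Our theorem establishes the entropy exponent for a general class of training algorithms. Linearizing the learner cannot give this, because the linearization error is polynomially small and the required error is exponentially small.

**Data forging.** Thudi et al. (2022) show that different minibatches can produce nearly the same update. Baluta et al. (2023) give obstructions to exact forging of an update. Dixit et al. (2025) and Hui et al. (2026) bound the volume of forging sets. We select from a given sample and constrain only the final output.

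**Techniques.** Achievability uses the spread theorem of Frankston et al. (2021), which builds on Alweiss et al. (2021). The converse uses Maurey's sampling argument (Pisier, 1981) and follows the mean-field approach to nonlinear large deviations (Chatterjee and Dembo, 2016).

## 2 Exact Distributional Unlearning: Definitions

**Problem statement.** The forget examples $z_1,\dots,z_n$ are i.i.d. with law $p$. The retained data are arbitrary and fixed. If they are random and independent of the forget examples, we condition on them. For $K\subseteq[n]$, let $\theta(K)\in\mathbb R^d$ be the output of training on the retained data and on $(z_i)_{i\in K}$. Fix a budget $\beta\in(0,1)$ and define

$$\varepsilon^*(\beta)=\min\{|\theta(K)-\theta^*| : |K|\ge(1-\beta)n\}.$$

The target $\theta^*$ is any deterministic vector. The main case is the retrained model $\theta^*=\theta(\varnothing)$.

Everything except $\beta$ may depend on $n$, and "with high probability" means with probability tending to one. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Logarithms are natural.

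**Data.** We write $z=(y,\xi)$, where $y$ has an arbitrary law on a standard Borel space and $\xi\sim\mathcal N(0,I_D)$ is independent of $y$. The observed example is a smooth function of $\xi$, and may depend arbitrarily on $y$. Labels and minibatch assignments belong to $y$.

This representation covers every continuous density. Indeed, decomposing the region under the density into dyadic cubes writes it as a mixture of uniform laws on cubes, and each such law is a smooth image of a Gaussian. It also covers any distribution perturbed by Gaussian noise.

**Learners.** A learner has a state $x\in\mathbb R^m$, which may be its whole training trajectory. Given a measure $\mu$ on forget examples, it solves

$$G_\mu(x):=R(x)+\int\varphi(x,z)\,\mu(dz)=0$$

and releases $\theta(\mu)=Px_\mu$. Here $x_\mu$ is the solution and $P\in\mathbb R^{d\times m}$ satisfies $\|P\|\le1$. The retained data enter through $R$. Nonlinear outputs, such as predictions on test points, can be appended to the state.

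Keeping $K$ corresponds to the measure $\mu_K$ that puts mass $1/n$ on each $z_i$, $i\in K$. A *rule* is a measurable function $\pi(z)\in[0,1]$, and corresponds to the measure $\pi p$. Throughout, $\mu$ is either of the form $\pi p$ or a finitely supported positive measure of mass at most one.

**Assumption 1.** There are $\Lambda\ge\log n$ and $r\ge d$ such that the following hold.

1. *Stability.* Each $G_\mu$ is a bijection of $\mathbb R^m$ with a $\Lambda$-Lipschitz inverse.
2. *Smoothness.* $R$ and $\varphi$ are $C^2$ in $(x,\xi)$, with first and second derivatives of operator norm at most $\Lambda$. Also $\|\nabla_\xi^2\langle v,\varphi\rangle\|_F\le\Lambda$ for all unit $v$.
3. *Tails.* At the retrained state $x_0=R^{-1}(0)$, we have $\mathbb E|\varphi(x_0,z)|^2\le\Lambda^2r$, and $\mathbb E\exp(\langle v,\varphi(x_0,z)\rangle^2/\Lambda^2)\le2$ for all unit $v$.
4. *Sample size.* $n\ge r\Lambda^{c_0}$, where $c_0$ is a sufficiently large absolute constant.

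The parameter $r$ is an effective dimension. Neither $m$ nor $D$ appears in the sample size condition.

The *influence function* at $\mu$ is

$$\psi_\mu(z)=W_\mu\varphi(x_\mu,z),\qquad W_\mu=-P\,[\partial_xG_\mu(x_\mu)]^{-1}.$$

**Definition 1 (Non-degeneracy).** Fix a sequence $\nu_n\to0$. The learner is *non-degenerate at $\mu$* if, for every unit $u\in\mathbb R^d$,

$$\Pr_{z\sim p}\big(|\nabla_\xi\langle u,\psi_\mu(z)\rangle|<1/\Lambda\big)\le\nu_n.$$

Some condition of this kind is necessary. Duplicated output coordinates would inflate $d$, and examples that the learner ignores would inflate the entropy.

**Definition 2 (Reachable set and capacity).** Let $h(t)=-t\log t-(1-t)\log(1-t)$ and $H(\pi)=\mathbb E\,h(\pi(z))$. Define

$$\mathcal R_\beta=\{\theta(\pi p):\mathbb E\pi\ge1-\beta\},$$

$$\mathrm{Cap}(\beta)=\sup\{H(\pi):\mathbb E\pi\ge1-\beta,\ \theta(\pi p)=\theta^*\},$$

with $\sup\varnothing=0$.

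By Jensen's inequality, these objects are unchanged if rules may use auxiliary randomness, or if they may see only what the learner sees.

## 3 Deletion Complexity

All proofs are in Appendix A.

**Theorem 1 (Capacity of selective removal).** *Suppose Assumption 1 holds.*

*(i) With high probability, every $K$ with $|K|\ge(1-\beta)n$ has $\theta(K)$ within $o(1)$ of $\mathcal R_\beta$, and*

$$\varepsilon^*(\beta)=\operatorname{dist}(\theta^*,\mathcal R_\beta)+o(1).$$

*(ii) If the learner is non-degenerate at every $\mu$, then*

$$\frac dn\,\log_+\frac1{\varepsilon^*(\beta)}-\mathrm{Cap}(\beta)\longrightarrow0\quad\text{in probability},$$

*where $\log_+=\max\{\log,0\}$.*

Part (i) identifies the models that a budget can reach. It therefore gives the budgeted removal–preservation trade-off whenever the two divergences of Allouah et al. are uniformly Lipschitz in the output. Part (ii) is the main result. Once the capacity is positive, any precision with $d\log(1/\varepsilon)=o(n)$ requires no further deletions.

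### 3.1 Achievability

The existence half needs non-degeneracy at only one rule, and that rule need only be approximately correct.

**Theorem 2 (Achievability).** *Suppose Assumption 1 holds, and fix $a>0$. Let $\pi$ be a rule with*

$$\mathbb E\pi\ge1-\beta,\qquad H(\pi)\ge a,\qquad|\theta(\pi p)-\theta^*|\le(r/n)^{1/4}.$$

*If the learner is non-degenerate at $\pi p$, then with high probability*

$$\varepsilon^*(\beta)\le\exp\big(-(H(\pi)-a)\,n/d\big).$$

The difficulty is that our second-moment estimates lose a factor $e^{o(n)}$, so on their own they give success probability only $e^{-o(n)}$. The proof overcomes this in three stages.

1. We set aside a small pool of examples and thin the rest according to the rule.
2. We add a block of *imaginary* examples and move them slightly until training hits the target. The movement is shared so evenly that any $j$ imaginary examples have joint density at most $e^{2j}$ relative to real ones, provided $j$ is not too large.
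3. We average over the $e^{nH(\pi)}$ thinnings, which gives the same bound for large $j$. The loss $e^{o(n)}$ is harmless here. The spread theorem then finds a successful block among the *real* examples in the pool.

### 3.2 Exact and Certified Unlearning

Let $[\theta]_b$ denote $\theta$ with each coordinate rounded down to a multiple of $2^{-b}$.

**Corollary 3.** *Let $\theta^*=\theta(\varnothing)$, assume the hypotheses of Theorem 1(ii), and fix $a>0$. The following hold with high probability.*

1. *If $bd\log2\le(\mathrm{Cap}(\beta)-a)n$, some deletion of at most $\beta n$ examples gives $[\theta(K)]_b=[\theta(\varnothing)]_b$.*
2. *If $bd\log2\ge(\mathrm{Cap}(\beta)+a)n$, no such deletion exists.*
3. *Fix $\varepsilon_0>0$ and $\delta_0\in(0,1)$, and suppose $\mathrm{Cap}(\beta)\ge a$. Let $\sigma^*$ be the least $\sigma$ for which some such deletion makes $\mathcal N(\theta(K),\sigma^2I)$ and $\mathcal N(\theta(\varnothing),\sigma^2I)$ $(\varepsilon_0,\delta_0)$-indistinguishable. Then*

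$$\sigma^*=\exp\big(-(\mathrm{Cap}(\beta)+o(1))\,n/d\big).$$

Here indistinguishability means that each law is at most $e^{\varepsilon_0}$ times the other, plus $\delta_0$, on every event. Part 3 links distributional and certified unlearning. The certificate covers all $n$ forget examples, although at least $(1-\beta)n$ of them were used in training.

The corollary also applies to auditing. Suppose an auditor compares $d$ outputs, to $b$ bits each, with those of the retrained model. Agreement shows that more than $\beta n$ examples were deleted only when $bd$ exceeds about $n\,\mathrm{Cap}(\beta)/\log2$.

## 4 Case Studies

### 4.1 Convex Risk Minimization and Gaussians

Let $P=I$. Let $R$ be the gradient of a strongly convex retained objective, and let $\varphi=\nabla_\theta\ell$ for a convex loss $\ell$. Take $\theta^*=\theta(\varnothing)$ and put $g=\nabla_\theta\ell(\theta^*;z)$.

**Proposition 4.** *Suppose Assumption 1 holds, and let $\beta^*=1-\inf_v\mathbb E(1+\langle v,g\rangle)_+$. If $\beta<\beta^*$, then $\operatorname{dist}(\theta^*,\mathcal R_\beta)>0$. If $\beta>\beta^*$, then*

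$$\mathrm{Cap}(\beta)=\inf_{v,\ \lambda\ge0}\Big\{\mathbb E\log\big(1+e^{\langle v,g\rangle+\lambda}\big)-\lambda(1-\beta)\Big\}\ \ge\ (1-\beta^*)\,h\Big(\frac{1-\beta}{1-\beta^*}\Big)>0.$$

This is standard convex duality. The quantity $1-\beta^*$ is the zonoid depth of the origin in the law of $g$ (Koshevoy and Mosler, 1997).

Consider mean estimation with forget law $\mathcal N(\mu_1,I_d)$ and $\Theta(n)$ retained examples, whose empirical mean is at a fixed distance $\rho>0$ from $\mu_1$. All hypotheses hold with $\Lambda=\log n$ and $r=d\le n/\log^{c_0}n$. The heaviest feasible rule keeps a half-space. Hence $\beta^*=1-\Phi(t)$, where $\Phi$ is the normal distribution function and $\Phi'(t)/\Phi(t)=\rho$.

The low-divergence experiment of Allouah et al. has $\rho=0.5$, which gives $\beta^*\approx0.30$. Any larger budget permits exponentially small error.

### 4.2 Networks Trained by Stochastic Gradient Descent

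Fix a smooth loss, bounded data, an initialization $\theta_0$, a step size $\eta$ and a number of steps $T$. Let $\chi_t(y)$ indicate membership in batch $t$, and suppose each batch contains $\Theta(n)$ retained examples. Set $x=(\theta_1,\dots,\theta_T)$, $Px=\theta_T$, and

$$\varphi_t(x,z)=\chi_t(y)\big(\theta_t-\theta_{t-1}+\eta\nabla\ell(\theta_{t-1};z)\big),\qquad R(x)=\frac1n\sum_{z\text{ retained}}\varphi(x,z).$$

Then $G_{\mu_K}(x)=0$ is exactly minibatch SGD. The iterates stay in a compact set, outside a neighborhood of which we may cut off the loss. The system is triangular, so forward substitution gives stability. Thus Assumption 1 holds for large $n$ with $\Lambda=\log n$ and $r=d$. No convexity is used.

**Non-degeneracy.** Suppose each example lies in exactly one batch, and that $\eta\|\nabla^2\ell\|<1$ uniformly on a compact set $\Omega$ containing all possible iterates. For an example in batch $t$,

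$$\langle u,\psi_\mu(z)\rangle=\text{const}+\langle v_t,\nabla\ell(\theta_{t-1};z)\rangle .$$

Up to a nonzero scalar, $v_t$ is obtained from $u$ by applying the invertible matrices $I-\eta\cdot(\text{mean batch Hessian})$ of the later steps. By compactness, the learner is non-degenerate at every $\mu$ provided that $\nabla_\xi\langle v,\nabla\ell(\theta;z)\rangle\ne0$ almost surely for each $\theta\in\Omega$ and $v\ne0$.

Take an analytic network with squared loss, and suppose inputs and responses have a continuous joint density. Differentiating in the response shows that the condition holds whenever the Fisher information is nonsingular on $\Omega$. For a one-hidden-layer tanh network, this means that no hidden unit is redundant (Fukumizu, 1996).

**Positive capacity.** Suppose also that the retained examples are i.i.d. from a fixed law $p_2$, and that $p$ is fixed with $p\ge c\,p_2$ for some $c>0$. The rule $\pi=\frac c2\,dp_2/dp$ has positive entropy. Since $\varphi(x_0,\cdot)$ averages to zero over the retained sample, uniform convergence gives $|\theta(\pi p)-\theta(\varnothing)|=O_{\mathbb P}(n^{-1/2})$. By Theorem 2, a fraction $c/2$ of the domain can be kept while the final weights match retraining to $e^{-\Omega(n)}$.

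## 5 Conclusion and Future Work

For smooth, stable and non-degenerate learners, a single variational quantity determines how precisely partial deletion can reproduce retraining. Two limitations remain.

**Computation.** A proposed deletion set is checked by training on the remainder, but finding an optimal one may be hard. Already for sums of Gaussian vectors, Vafa and Vaikuntanathan (2025) prove a large statistical–computational gap under lattice assumptions.

**Regularity.** Training is carried out in exact arithmetic and rounded at the end. Our assumptions exclude ReLU activations and purely discrete data. For nonconvex training, $\Lambda$ can grow exponentially with the total step length, and we have not optimized $c_0$. When the output is a list of predictions, the theorem matches only those predictions and makes no claim about the unreleased weights.

## A Proofs

### A.1 Conventions and Perturbation

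We write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le\Lambda^CY$ for an absolute constant $C$ and all large $n$. Since $\Lambda\to\infty$, this absorbs constants that depend on $\beta$ or $a$. It also absorbs factors of $\log n$. Put

$$\delta=\Lambda^{-c_1},\qquad\tau=\delta^2 .$$

No exponent hidden in $\lesssim$ depends on $c_1$. We choose $c_1$ to be a large multiple of all these exponents, and then choose $c_0$ so that $r/n\le\delta^{30}$. We abbreviate $x_{\mu_K}$ and $W_{\mu_K}$ to $x_K$ and $W_K$.

**Splitting the noise.** On an enlarged probability space, write $\xi=\xi^\circ+\gamma$ with independent $\xi^\circ\sim\mathcal N(0,(1-\tau^2)I)$ and $\gamma\sim\mathcal N(0,\tau^2I)$. We call $(y,\xi^\circ)$ the *coarse part* of an example and $\gamma$ its *fine part*. From now on an example records both parts. A bar denotes conditional expectation given the coarse part. The Gaussian Poincaré inequality gives

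$$\mathbb E|g-\bar g|^2\le\tau^2\,\mathbb E\|\partial_\xi g\|_F^2.\tag{1}$$

**Moderate states.** Call $x$ *moderate* if $|x-x_0|\le\Lambda^4$. At a moderate state, $\mathbb E|\varphi(x,z)|^2\lesssim r$, and $\langle v,\varphi(x,z)\rangle$ has sub-Gaussian norm $\tilde O(1)$ for unit $v$. Every $x_{\pi p}$ is moderate, because $|x_{\pi p}-x_0|\le\Lambda|\mathbb E\pi\varphi(x_0,z)|\le\Lambda^2$.

Define

$$\Delta(\mu,\mu')=\Big|\int\varphi(x_\mu,z)\,d(\mu'-\mu)\Big|+\Big\|\int W_\mu\partial_x\varphi(x_\mu,z)\,d(\mu'-\mu)\Big\| .$$

**Lemma 5 (Perturbation).**

*(a) With $\Delta=\Delta(\mu,\mu')$, we have $|x_{\mu'}-x_\mu|+\|W_{\mu'}-W_\mu\|\lesssim\Delta$ and*

$$\theta(\mu')=\theta(\mu)+\int\psi_\mu\,d(\mu'-\mu)+\tilde O(\Delta^2).$$

*(b) For rules $\pi,\pi'$, we have $\Delta(\pi p,\pi'p)\lesssim\min\{\|\pi'-\pi\|_{L^2},\ \tau+\|\pi'-\bar\pi\|_{L^2}\}$.*

*(c) Let $\mu'$ be a sum of at most $n$ independent random measures, each either zero or a point mass of weight $1/n$. If $\mathbb E\mu'=\pi p$, then $\mathbb E\Delta(\pi p,\mu')^2\lesssim r/n$.*

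*Proof.* (a) Write $x,W$ and $x',W'$ for the quantities at $\mu$ and $\mu'$. The two terms of $\Delta$ equal $|G_{\mu'}(x)|$ and $\|W\partial G_{\mu'}(x)+P\|$. Stability gives $|x'-x|\le\Lambda\Delta$. The bound on $W'-W$ follows from

$$W-W'=(W\partial G_{\mu'}(x')+P)\,[\partial G_{\mu'}(x')]^{-1}.$$

For the expansion, multiply $0=G_{\mu'}(x)+\partial G_{\mu'}(x)(x'-x)+\tilde O(|x'-x|^2)$ by $W$.

(b) Each term of $\Delta$ is a supremum of $\mathbb E[(\pi'-\pi)g]$ over scalar functions $g$ whose $L^2$ norm and $\xi$-gradient are $\tilde O(1)$. Apply Cauchy–Schwarz, the identity $\mathbb E[(\bar\pi-\pi)g]=\mathbb E[\pi(\bar g-g)]$, and (1).

(c) Add variances. The matrix $W\partial_x\varphi$ has $d$ rows, so its squared Frobenius norm is at most $d\Lambda^4$. ∎

### A.2 Repairing a Rule

**Lemma 6.** *Fix $a>0$. Let $\pi$ satisfy $H(\pi)\ge a$, $\mathbb E\pi\ge1-\beta-\delta$ and $|\theta(\pi p)-\theta^*|\le\delta$. Suppose the learner is non-degenerate at $\pi p$. Then there is a rule $\pi^\circ$, depending only on the coarse part and with values in $[\delta,1-\delta]$, such that*

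$$\theta(\pi^\circ p)=\theta^*,\qquad\mathbb E\pi^\circ\ge1-\beta+\delta,\qquad H(\pi^\circ)\ge H(\pi)-o(1).$$

*The $o(1)$ is uniform in $\pi$. Moreover, Definition 1 holds at $\pi^\circ p$ with threshold $1/(2\Lambda)$ in place of $1/\Lambda$.*

*Proof.* Write $\psi=\psi_{\pi p}$. By concavity, $H(\bar\pi)\ge H(\pi)\ge a$. Choose $t_0\in(0,1/2)$ with $h(t_0)=a/2$. The event $U=\{t_0\le\bar\pi\le1-t_0\}$ then has probability at least $a/2$. Let $\Psi=(1,\bar\psi)\in\mathbb R^{d+1}$ and $\Sigma=\mathbb E[1_U\Psi\Psi^\top]$.

We first show that $\|\Sigma^{-1}\|\lesssim1$. Let $g=t+\langle v,\psi\rangle$, with $t\in\mathbb R$ and $|v|=1$. If $\mathcal L$ is the Ornstein–Uhlenbeck generator in $\xi$, then

$$\mathbb E(\mathcal Lg)^2=\mathbb E|\nabla g|^2+\mathbb E\|\nabla^2g\|_F^2\le2\Lambda^4.$$

Let $\mathrm{clip}_s$ denote projection onto $[-s,s]$. Gaussian integration by parts gives

$$\mathbb E\big[1_{|g|<s}|\nabla g|^2\big]=-\mathbb E[\mathrm{clip}_s(g)\,\mathcal Lg]\le\sqrt2\,s\Lambda^2 .$$

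Taking $s=\Lambda^{-5}$ yields $\Pr(|g|<\Lambda^{-5})\le\nu_n+2/\Lambda$. By (1), $|\bar g|\ge\Lambda^{-5}/2$ with probability $1-o(1)$. Hence $\mathbb E[1_U\bar g^2]\ge\Lambda^{-11}$.

By scaling, the quadratic form of $\Sigma$ at any $(t,v)$ is at least $\Lambda^{-11}|v|^2$. It is also at least $at^2/4-\tilde O(|v|^2)$. These two bounds give $\|\Sigma^{-1}\|\lesssim1$.

For $u\in\mathbb R^{d+1}$ with $|u|\le\sqrt\delta$, define

$$\pi_u=\delta+(1-2\delta)\bar\pi+1_U\,\mathrm{clip}_{1/\Lambda}\langle u,\Psi\rangle .$$

This rule has values in $[\delta,1-\delta]$ and is uniformly within $o(1)$ of $\bar\pi$. So $H(\pi_u)\ge H(\pi)-o(1)$. Lemma 5(b) gives $\Delta(\pi p,\pi_up)\lesssim\delta+|u|$. Using Lemma 5(a), (1), and $|t-\mathrm{clip}_{1/\Lambda}t|\le\Lambda t^2$, we obtain

$$F(u):=\big(\mathbb E\pi_u-\mathbb E\pi-2\delta,\ \theta(\pi_up)-\theta^*\big)=\Sigma u+\tilde O(\delta+|u|^2).$$

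The continuous map $u\mapsto u-\Sigma^{-1}F(u)$ therefore sends the ball of radius $\sqrt\delta$ into itself. By Brouwer's theorem, $F$ has a zero $u$ in that ball. Take $\pi^\circ=\pi_u$.

Finally, Lemma 5(a) gives $\|\partial_\xi\psi_{\pi^\circ p}-\partial_\xi\psi\|\lesssim\sqrt\delta$ everywhere. This proves the last assertion. ∎

### A.3 Anti-Concentration of the Trained Model

Fix a reference measure $\mu$ at which Definition 1 holds with threshold $1/(2\Lambda)$. Put

$$J=\partial_\xi\psi_\mu,\qquad V=\bar J,\qquad M=\mathbb E[JV^\top]=\mathbb E[VV^\top].$$

The matrices $J$ and $V$ are $d\times D$ and have norm at most $\Lambda^2$. By (1), $\mathbb E|(J-V)^\top u|^2\le\tau^2\Lambda^4$ for unit $u$. Since $\mathbb E|J^\top u|^2\ge1/(8\Lambda^2)$, it follows that $M\succeq\Lambda^{-3}I$.

Write $J_i,V_i$ for the values at $z_i$, and $V_I$ for the horizontal concatenation of $(V_i)_{i\in I}$. For $i\in K$, implicit differentiation gives

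$$\partial_{\xi_i}\theta(K)=\tfrac1nW_K\,\partial_\xi\varphi(x_K,z_i).\tag{2}$$

For $I\subseteq K$, we call $K$ *$I$-sensitive* if the $d\times d$ matrix $\sum_{i\in I}\partial_{\xi_i}\theta(K)V_i^\top$ has least singular value at least $1/n$.

**Lemma 7 (Sensitivity).** *Fix $\omega>0$ and take at most $n$ i.i.d. examples. With probability at least $1-e^{-\delta n}$,*

$$\frac1n\sum_{i\in I}u^\top J_iV_i^\top u\ge\Lambda^{-3}\quad\text{for all unit }u\text{ and all }I\text{ with }|I|\ge\omega n.\tag{3}$$

*On this event, any training set $K$ that contains such an $I$ and satisfies $|x_K-x_\mu|+\|W_K-W_\mu\|\le\delta$ is $I$-sensitive.*

*Proof.* Fix a unit vector $u$. By Hoeffding's inequality, outside probability $2\exp(-n/(8\Lambda^{16}))$ both of the following hold:

- at most $\omega n/2$ indices have $|J_i^\top u|<1/(2\Lambda)$;
- $\frac1n\sum_i|(J_i-V_i)^\top u|^2\le2\Lambda^{-4}$.

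Since $\langle v,v'\rangle\ge(|v|^2-|v-v'|^2)/2$, the left side of (3) is then at least $\omega/(16\Lambda^2)-\Lambda^{-4}\ge2\Lambda^{-3}$ for every $I$. A union bound over a $\Lambda^{-8}$-net of the sphere, of size at most $(3\Lambda^8)^d$, proves (3).

For the last assertion, (2) gives $\partial_{\xi_i}\theta(K)=(J_i+\tilde O(\delta))/n$. ∎

**Lemma 8 (Small balls).** *Fix $I\subseteq K$, and condition on everything except the fine parts $\gamma_I$. For every $\varepsilon>0$,*

$$\Pr\big(|\theta(K)-\theta^*|\le\varepsilon\text{ and }K\text{ is }I\text{-sensitive}\big)\le(n^5\varepsilon)^d .$$

*Proof.* We may assume that $V_I$ has rank $d$, since otherwise the event is empty. Write $\gamma_I=\gamma^\perp+V_I^\top U$ with $V_I\gamma^\perp=0$, and condition on $\gamma^\perp$. Then $U$ is Gaussian with covariance $\tau^2(V_IV_I^\top)^{-1}\succeq n^{-2}I$. By splitting off an independent Gaussian summand, it suffices to treat $U\sim\mathcal N(u_0,n^{-2}I)$ for arbitrary $u_0$.

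Let $F(u)$ be the value of $\theta(K)$ when $U=u$. Implicit differentiation gives $\|D^2F\|\lesssim1$, so $\|D^2F\|\le n$. The event is $\{U\in E\}$, where

$$E=\{u:|F(u)-\theta^*|\le\varepsilon,\ \sigma_{\min}(DF(u))\ge1/n\}.$$

If $u,u'\in E$ and $|u-u'|\le n^{-2}$, Taylor's formula gives $2\varepsilon\ge|u-u'|/(2n)$. Thus each cube of side $n^{-3}$ meets $E$ in volume at most $(4n\varepsilon)^d$. Over a grid of such cubes, the suprema of the density of $U$ sum to at most $(n^3+n)^d$. Multiplying the two bounds proves the lemma. ∎

### A.4 Finding a Block in a Fresh Sample

A hypergraph on a finite set $X$, with repeated edges allowed, is *$\kappa$-spread* if every $S\subseteq X$ lies in at most a fraction $\kappa^{-|S|}$ of its edges. We use the following result.

**Spread theorem** (Frankston et al., 2021, Theorem 1.6). *There is an absolute constant $C_0$ such that, for any $\kappa$-spread hypergraph with edges of size at most $k$, a uniformly random subset of $X$ of size $C_0\kappa^{-1}|X|\log k$ contains an edge with probability tending to one as $k\to\infty$.*

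**Lemma 9.** *Let $f\ge0$ be a function of $k$ examples with $\int f\,dp^k\ge1/2$. Suppose that for every nonempty $S\subseteq[k]$, integrating out the coordinates outside $S$ leaves a function bounded almost everywhere by $e^{2|S|}$. Then, with probability tending to one as $k\to\infty$, a sample of $\lceil30C_0k\log k\rceil$ i.i.d. examples contains $k$ distinct members that, in some order, satisfy $f>0$.*

*Proof.* Setting $f=0$ on a null set, we may assume $f\le e^{2k}$. Place i.i.d. examples on the cells of $X=[k]\times[L]$. Give each choice of one cell per row the weight $L^{-k}f$, evaluated at the chosen examples.

Let $L\to\infty$ with $k$ fixed. By the bounded differences inequality, the total weight is at least $1/3$ with probability tending to one.

Now fix $j\ge1$ cells in distinct rows and condition on their examples. The weight of the choices containing them, multiplied by $L^j$, has mean at most $e^{2j}$. It exceeds $e^{2j}+1$ with probability at most $e^{-c(k)L}$, for some $c(k)>0$. There are at most $(L+1)^k$ such sets of cells, so a union bound applies.

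After normalizing and approximating the positive weights by rationals, we thus obtain an $(L/30)$-spread hypergraph with probability tending to one. Apply the spread theorem. The random subset it uses carries an i.i.d. sample whose size does not depend on $L$. ∎

### A.5 Proof of Theorem 2

Let $\pi^\circ$ be given by Lemma 6, and use $\mu=\pi^\circ p$ as the reference measure of Section A.3. Put

$$\varepsilon=e^{-(H(\pi)-a)n/d}\le1,\qquad N=\lfloor\delta n\rfloor,\qquad k=\lfloor\delta^2n\rfloor,\qquad A=[n-N].$$

The last $N$ examples form the pool. Fix $0<\omega\le\min\{1/4,(1-\beta)/2\}$ with $h(2\omega)\le a/2$.

**Step 1: A reference experiment.** Let $q=(n\pi^\circ-k)/(n-N)$. Then $q\in[0,1]$ and $|q-\pi^\circ|\le2\delta$. Form $w\subseteq A$ by keeping each $i$ independently with probability $q(z_i)$. Let $Q$ be the conditional law of $w$. It depends only on coarse parts.

Draw $k$ auxiliary i.i.d. examples, indexed by a new set $B$. Then $\mathbb E\mu_{w\cup B}=\mu$. Let $\Pi$ be the orthogonal projection onto the range of $V_B^\top$. The following hold with high probability:

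- **(G1)** $|w|+k\ge(1-\beta)n$ and $Q(w)\le e^{-(H(\pi)-a/2)n}$.
- **(G2)** The examples in $A$ satisfy (3).
- **(G3)** $\Delta(\mu,\mu_{w\cup B})\le\delta^{10}$, $\ \|\frac1k\sum_{i\in B}J_iV_i^\top-M\|\le\delta$, and $|\Pi\gamma_B|^2\le\tau^2d\Lambda$.

For (G1), use Chebyshev's inequality. The mean of $|w|+k$ is at least $(1-\beta+\delta)n$. The variable $-\log Q(w)$ is a sum of i.i.d. terms of bounded variance, with total mean at least $(H(\pi)-o(1))n$. Property (G2) is Lemma 7. For (G3), use Markov's inequality with Lemma 5(c), a Frobenius variance bound of $\tilde O(d/k)$, and $\mathbb E|\Pi\gamma_B|^2\le\tau^2d$.

**Step 2: Moving the auxiliary block onto the target.** Assume (G1)–(G3). Write $\gamma=\gamma_B$, and let $\Theta(\gamma)$ denote $\theta(w\cup B)$ as a function of $\gamma$. Define

$$F_\gamma(u)=\tfrac nk\,M^{-1}\big(\Theta(\gamma+V_B^\top u)-\theta^*\big),\qquad|u|\le2\delta^7 .$$

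Each example moves by $\tilde O(\delta^7)$, so the moved data satisfy $\Delta(\mu,\mu_{w\cup B})\lesssim\delta^7$. By Lemma 5(a), (2) and (G3), we have $\|DF_\gamma-I\|\le1/2$ and $|F_\gamma(0)|\lesssim\delta^8$. The contraction principle gives a unique zero $u(\gamma)$, and $|u(\gamma)|\le\delta^7$.

Suppose $\gamma$ and $\tilde\gamma$ both satisfy (G3) and differ only on $S\subseteq B$. By (2), $|F_\gamma-F_{\tilde\gamma}|\lesssim\sqrt{|S|}\,|\gamma-\tilde\gamma|/k$ pointwise. Hence

$$|u(\gamma)-u(\tilde\gamma)|\lesssim\frac{\sqrt{|S|}}k\,|\gamma-\tilde\gamma| .\tag{4}$$

Let $\zeta$ be independent and uniform on the ball of radius $\varepsilon/n$ in $\mathbb R^d$. The *planted block* has the original coarse parts, and fine parts

$$\gamma'_i=\gamma_i+s_i,\qquad s_i=V_i^\top(u(\gamma)+\zeta).$$

Let $E_w$ be the following property of the examples in $w\cup B$: the output satisfies $|\theta(w\cup B)-\theta^*|\le\varepsilon$, and $w\cup B$ is $I$-sensitive for every $I\subseteq w$ with $|I|\ge\omega n$. With the planted block, $E_w$ holds. Indeed, $\zeta$ changes the output by $\tilde O(\varepsilon/n)$, and Lemma 7 gives sensitivity.

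We claim that, with high probability, we also have

- **(G4)** $|\langle\gamma_i,s_i\rangle|\le\tau^2/2$ for all $i\in B$.

To see this, condition on everything except $\gamma_i$. By (4) and Kirszbraun's theorem, $u$ extends from the set where (G1)–(G3) hold to an $\tilde O(1/k)$-Lipschitz function $\tilde u$ of $\gamma_i$. After projecting, we may assume $|\tilde u|\le\delta^7$. Its derivative has rank at most $d$, so the Poincaré inequality gives $\mathbb E|\tilde u-\mathbb E\tilde u|^2\lesssim\tau^2d/k^2$. By Gaussian concentration, outside probability $n^{-2}$,

$$|V_i\gamma_i|\lesssim\tau\sqrt d,\qquad|\tilde u-\mathbb E\tilde u|\lesssim\tau\sqrt d/k,\qquad|\langle V_i\gamma_i,\mathbb E\tilde u+\zeta\rangle|\lesssim\tau\delta^7 .$$

Then $|\langle\gamma_i,s_i\rangle|\lesssim\tau^2(d/k+\delta^5)$. A union bound over $i$ proves the claim.

Given $z_A$ and $w$, consider the law of the planted block restricted to the event (G1)–(G4). This is a sub-probability measure whose expected mass tends to one. We next bound its density $f_w$ with respect to $p^k$.

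**Step 3: The full density.** By (G3) and $M\succeq\Lambda^{-3}I$, we have $|V_B^\top v|\ge\sqrt k\,\Lambda^{-5}|v|/2\ge|v|$ for all $v$. Planting leaves $(I-\Pi)\gamma$ unchanged. Given $\gamma$, the vector $\Pi\gamma'$ is uniform on a $d$-dimensional ellipsoid of volume at least $(\varepsilon/n^2)^d$. On that ellipsoid,

$$\frac{|\Pi\gamma'|^2}{2\tau^2}\le d\Lambda+\frac{4k\Lambda^4\delta^{14}}{\tau^2}\le\delta^{11}n .$$

So the $\mathcal N(0,\tau^2I_d)$ density there is at least $e^{-\delta^{11}n}$. Under $p^k$, and given the coarse parts, the two components of $\gamma$ are independent. Imposing (G4) only removes mass. Hence $f_w$ exists and has a version satisfying

$$f_w\le\varepsilon^{-d}e^{\delta^{10}n}\,1_{E_w}.\tag{5}$$

**Step 4: Small marginals.** Let $S\subseteq B$ with $1\le|S|\le\delta^3n$. Condition on all coarse parts, on $\gamma_{B\setminus S}$ and on $\zeta$. Extend $u$, as a function of $\gamma_S$, using (4) and Kirszbraun's theorem.

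The displacement $V_S^\top(u+\zeta)$ has Lipschitz constant $\lambda\lesssim|S|/k$, so $\lambda\le1/2$. Its derivative has rank at most $d$. Therefore $\gamma_S\mapsto\gamma'_S$ is bi-Lipschitz, and its Jacobian determinant is almost everywhere at least

$$(1-\lambda)^d\ge e^{-2\lambda d}\ge e^{-|S|}.$$

On (G4), since $|s_i|^2\le\tau^2$, the ratio of the Gaussian densities at $\gamma_S$ and $\gamma_S'$ is

$$\exp\Big(\sum_{i\in S}\frac{2\langle\gamma_i,s_i\rangle+|s_i|^2}{2\tau^2}\Big)\le e^{|S|}.$$

Changing variables and then averaging over the conditioning shows that

$$\text{the }S\text{-marginal of }f_w\text{ is at most }e^{2|S|}.\tag{6}$$

**Step 5: Averaging over thinnings.** Let $f=\sum_wQ(w)f_w$. Only sets $w$ satisfying (G1) contribute, and each of them has $|w|\ge\omega n$. We bound $\mathbb E\int f^2dp^k$ using (5). In this computation $z_B$ has law $p^k$, and we condition on the coarse parts of $z_A$.

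Lemma 8 with $I=w$ gives $\Pr(E_w)\le(n^5\varepsilon)^d$.

Suppose $|w\triangle w'|\ge2\omega n$. By symmetry we may assume $|w\setminus w'|\ge\omega n$. The event $E_{w'}$ does not depend on $\gamma_{w\setminus w'}$. Applying Lemma 8 to $w\cup B$ with $I=w\setminus w'$ therefore gives

$$\Pr(E_w\cap E_{w'})\le(n^5\varepsilon)^{2d}.$$

For a given $w$, the contributing sets $w'$ with $|w\triangle w'|<2\omega n$ have total $Q$-mass at most

$$e^{nh(2\omega)}e^{-(H(\pi)-a/2)n}\le\varepsilon^d .$$

Combining the two cases,

$$\mathbb E\int f^2dp^k\le e^{2\delta^{10}n}\,(n^{10d}+n^{5d})\le e^{\delta^9n}.$$

**Step 6: Using the pool.** Let $\tilde f=f\,1\{f\le e^{\delta^3n}\}$. The expected mass removed is at most $e^{(\delta^9-\delta^3)n}\to0$. Thus $\int\tilde f\,dp^k$ is at most one and has expectation tending to one. So it is at least $1/2$ with high probability over $z_A$.

Every marginal of $\tilde f$ satisfies the hypothesis of Lemma 9. This follows from (6) when $|S|\le\delta^3n$, and from the truncation otherwise.

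The pool is independent of $z_A$, and $N/(k\log k)\to\infty$. By Lemma 9, with high probability the pool contains a block with $\tilde f>0$. By (5), some $w$ satisfying (G1) has property $E_w$ together with this block. Their union $K$ satisfies $|K|\ge(1-\beta)n$ and $|\theta(K)-\theta^*|\le\varepsilon$. ∎

### A.6 Proof of Theorem 1

Put $L=\Lambda^2/\delta$. For a moderate state $x$, define

$$\Gamma(x)=\sup_\pi\{H(\pi)-\mathrm{pen}_x(\pi)\},\qquad\mathrm{pen}_x(\pi)=L|G_{\pi p}(x)|+L(1-\beta-\mathbb E\pi)_+ .$$

A rule with penalty at least one contributes at most $\log2-1<-0.3$ to the supremum. A rule with penalty less than one satisfies

$$|\theta(\pi p)-Px|\le\delta/\Lambda,\qquad\mathbb E\pi\ge1-\beta-\delta.\tag{7}$$

Let $s=\lceil r/\tau^2\rceil$. A *code* $\kappa$ consists of an integer $j\in[n]$ and a sequence of $s$ indices in $[n]$. Let $S_\kappa$ be the set of these indices. Let $\mu_\kappa$ put mass $j/(ns)$ on each listed example, counted with multiplicity, and write $x_\kappa,W_\kappa$ for the associated quantities. There are $n^{s+1}\le e^{\delta^{10}n}$ codes.

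**Lemma 10 (Counting).** *Fix $a>0$. There are families $\mathcal K_\kappa$ of subsets of $[n]\setminus S_\kappa$, each determined by $z_{S_\kappa}$ and the coarse parts of the other examples, with the following property. With high probability, every $K$ with $|K|\ge(1-\beta)n$ has a code $\kappa$ for which $x_\kappa$ is moderate, $S_\kappa\subseteq K$, and*

$$|x_K-x_\kappa|+\|W_K-W_\kappa\|\lesssim\tau,\qquad K\setminus S_\kappa\in\mathcal K_\kappa,\qquad|\mathcal K_\kappa|\le e^{n(\Gamma(x_\kappa)+2a)}.$$

*Proof.* **Uniform bounds.** Symmetrization, the contraction inequality and the tail assumption give

$$\mathbb E\sup_{|v|\le1}\frac1n\sum_i\big(|\langle v,\varphi(x_0,z_i)\rangle|-\Lambda^2\big)_+\le\frac1n+4\Lambda\sqrt{r/n}.$$

By Markov's inequality, with high probability $\frac1n\sum_i|\varphi(x_0,z_i)|^2\lesssim r$ and

$$\Big|\frac1n\sum_{i\in S}\varphi(x_0,z_i)\Big|\le\Lambda^2\Big(\frac{|S|}n+\sqrt{\frac rn}\Big)\quad\text{for all }S\subseteq[n].\tag{8}$$

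In particular, $|x_K-x_0|\le2\Lambda^3$ for all $K$.

**Existence of a code.** On this event, fix $K$, set $j=|K|$, and draw $s$ indices independently and uniformly from $K$. Then $\mathbb E\mu_\kappa=\mu_K$. Adding variances as in Lemma 5(c) gives $\mathbb E\Delta(\mu_K,\mu_\kappa)^2\lesssim r/s\le\tau^2$. By Lemma 5(a), some code satisfies the first displayed bound of the lemma. Its state is moderate.

**The families.** Now fix any code, write $S=S_\kappa$, and condition only on $z_S$. If $x_\kappa$ is not moderate, put $\mathcal K_\kappa=\varnothing$. Otherwise note that

$$-\mathrm{pen}_{x_\kappa}(\pi)=\min_{|v|\le L,\ 0\le\lambda\le L}\big\{\langle v,G_{\pi p}(x_\kappa)\rangle+\lambda(\mathbb E\pi-1+\beta)\big\}.$$

Apply the minimax theorem and the identity $\max_{0\le q\le1}\{h(q)+qg\}=\log(1+e^g)$. We obtain $v$ and $\lambda$, chosen measurably from $z_S$, such that

$$\Gamma(x_\kappa)=\mathbb E\log(1+e^g)-t,$$

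where

$$g(z)=\langle v,\varphi(x_\kappa,z)\rangle+\lambda,\qquad t=\lambda(1-\beta)-\langle v,R(x_\kappa)\rangle .$$

Define

$$\mathcal K_\kappa=\Big\{I\subseteq[n]\setminus S:\ \sum_{i\in I}\bar g(z_i)\ge n(t-a)\Big\}.$$

The variable $g$ has sub-Gaussian norm $\tilde O(1/\delta)$. By (1), $\mathbb E|g-\bar g|\lesssim\tau/\delta=\delta$. Concentration and Jensen's inequality show that, outside probability $e^{-\delta^3n}$,

$$\frac1n\sum_{i\notin S}|g(z_i)-\bar g(z_i)|\le\frac a2,\qquad\frac1n\sum_{i\notin S}\log(1+e^{\bar g(z_i)})\le\mathbb E\log(1+e^g)+a.\tag{9}$$

By a union bound, with high probability (9) holds for all codes with moderate states. Then

$$|\mathcal K_\kappa|\le e^{-n(t-a)}\prod_{i\notin S}(1+e^{\bar g(z_i)})\le e^{n(\Gamma(x_\kappa)+2a)}.$$

**Membership.** Let $\kappa$ be the code of a set $K$ with $|K|\ge(1-\beta)n$. Since $|G_{\mu_K}(x_\kappa)|\lesssim\tau$, we have $\frac1n\sum_{i\in K}g(z_i)\ge t-\tilde O(\delta)$. By (8), the indices in $S$ contribute $\tilde O((s/n+\sqrt{r/n})/\delta)=o(1)$ to this average. The first inequality in (9) now gives $K\setminus S\in\mathcal K_\kappa$. ∎

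**Proof of part (i).** We can raise the mass of a rule from at least $1-\beta-\delta$ to at least $1-\beta+\delta$ by replacing $\pi$ with $\pi+t(1-\pi)$, where $t=O(\delta/\beta)$. By Lemma 5, this changes the output by $\tilde O(\delta)$.

Apply Lemma 10 with $a=0.1$. The code of any $K$ with $|K|\ge(1-\beta)n$ has a nonempty family, so $\Gamma(x_\kappa)\ge-0.2$. Some rule therefore satisfies (7) at $x_\kappa$. Raising its mass shows that $\theta(K)$ is within $\tilde O(\delta)$ of $\mathcal R_\beta$.

Conversely, take a rule whose output nearly attains $\operatorname{dist}(\theta^*,\mathcal R_\beta)$. Raise its mass, and keep each example independently according to it. By Hoeffding's inequality and Lemma 5, with high probability the resulting set meets the budget and has output within $o(1)$ of that rule's output.

**Proof of part (ii).** Fix $a>0$. If $\mathrm{Cap}(\beta)\ge2a$, apply Theorem 2 to a feasible rule of entropy at least $\mathrm{Cap}(\beta)-a$. This gives, with high probability,

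$$\frac dn\log_+\frac1{\varepsilon^*(\beta)}\ge\mathrm{Cap}(\beta)-2a.$$

If $\mathrm{Cap}(\beta)<2a$, the inequality is trivial.

For the converse, put $\varepsilon=e^{-(\mathrm{Cap}(\beta)+4a)n/d}$, and note that $\varepsilon\le\tau$. For each code, condition on $z_{S_\kappa}$ and apply Lemma 7 to the other examples, with reference measure $\mu_\kappa$ and $\omega=(1-\beta)/2$. With high probability its conclusion holds for all codes, and so does the conclusion of Lemma 10.

On this event, suppose that $|K|\ge(1-\beta)n$ and $|\theta(K)-\theta^*|\le\varepsilon$. Let $\kappa$ be the code of $K$ and put $I=K\setminus S_\kappa$. Then $K$ is $I$-sensitive with respect to $\mu_\kappa$, and $|Px_\kappa-\theta^*|\le\delta/2$.

Every rule satisfying (7) at $x_\kappa$ has output within $\delta$ of $\theta^*$. Either its entropy is below $a$, or Lemma 6 turns it into an exactly feasible rule with entropy loss $o(1)$. Hence $\Gamma(x_\kappa)\le\mathrm{Cap}(\beta)+a$, and

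$$|\mathcal K_\kappa|\le e^{(\mathrm{Cap}(\beta)+3a)n}.\tag{10}$$

It remains to bound the probability that some code satisfying (10) has a set $I\in\mathcal K_\kappa$ for which $I\cup S_\kappa$ is $I$-sensitive and has output within $\varepsilon$ of $\theta^*$. For a fixed code, condition on $z_{S_\kappa}$ and all coarse parts. This determines $\mathcal K_\kappa$ and leaves the other fine parts independent. Lemma 8 and a union bound give total probability at most

$$e^{\delta^{10}n}\,e^{(\mathrm{Cap}(\beta)+3a)n}\,(n^5\varepsilon)^d=e^{-an+o(n)}.$$

So $\varepsilon^*(\beta)>\varepsilon$ with high probability. Since $a$ is arbitrary, the theorem follows. ∎

### A.7 Proofs of Corollary 3 and Proposition 4

*Proof of Corollary 3.* For part 1, let $\varepsilon=e^{-(\mathrm{Cap}(\beta)-a/2)n/d}$. For large $n$, we have $\varepsilon\le2^{-b}/4$ and $2\sqrt d\,\varepsilon\le(r/n)^{1/4}$. Moving each coordinate of $\theta^*$ by at most $2\varepsilon$ gives a point $\theta'$ whose closed $\varepsilon$-ball lies in the rounding cell of $\theta^*$. Take a rule feasible for $\theta^*$ with entropy at least $\mathrm{Cap}(\beta)-a/4$. Theorem 2, with target $\theta'$ and slack $a/4$, gives the required $K$.

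For part 2, equal roundings imply $|\theta(K)-\theta^*|\le\sqrt d\,2^{-b}$. Since $d\log d=o(n)$, this is excluded by Theorem 1(ii).

For part 3, the two Gaussians are $(\varepsilon_0,\delta_0)$-indistinguishable exactly when $|\theta(K)-\theta^*|\le c\sigma$, where $c\in(0,\infty)$ depends only on $(\varepsilon_0,\delta_0)$ (Balle and Wang, 2018). Thus $\sigma^*=\varepsilon^*(\beta)/c$, and Theorem 1(ii) applies. ∎

*Proof of Proposition 4.* Since $R(\theta^*)=0$ and $P=I$, the condition $\theta(\pi p)=\theta^*$ is equivalent to $\mathbb E[\pi g]=0$. Rules form a weakly compact convex subset of $L^2(p)$, on which $H$ is concave and weakly upper semicontinuous. The minimax theorem gives

$$\max\{\mathbb E\pi:\mathbb E[\pi g]=0\}=\inf_v\max_\pi\mathbb E[\pi(1+\langle v,g\rangle)]=1-\beta^* .$$

If $\beta<\beta^*$, the compact set $\{\mathbb E[\pi g]:\mathbb E\pi\ge1-\beta\}$ avoids the origin. Since $|\mathbb E[\pi g]|=|G_{\pi p}(\theta^*)|\le2\Lambda|\theta(\pi p)-\theta^*|$, the distance from $\theta^*$ to $\mathcal R_\beta$ is positive.

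If $\beta>\beta^*$, apply the minimax theorem to $H(\pi)+\mathbb E[\pi(\langle v,g\rangle+\lambda)]-\lambda(1-\beta)$. This gives the stated formula for $\mathrm{Cap}(\beta)$.

Finally, let $\pi$ attain the mass $1-\beta^*$ and put $t=(1-\beta)/(1-\beta^*)$. The rule $t\pi$ is feasible, and concavity gives $h(t\pi)\ge\pi h(t)$. Taking expectations proves the lower bound. ∎
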